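# A Short Proof of the Consistency Criterion for Design Adaptive Nearest Neighbor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guerre (2000) proved that, under arbitrary sampling, a Lipschitz regression function can be consistently estimated at a point if and only if the design almost surely accumulates there, and that his nearest neighbor estimate is then consistent. We give an elementary proof of this theorem in its full generality. Necessity comes from responses taking only the values $0$ and $\sigma$: if the design visits a neighborhood of the point finitely often, a nonzero regression function yields an identically zero sequence of responses with positive probability. No likelihood, testing bound or distance between distributions is needed.

*AMS subject classifications:* 62G08, 62G20.

*Key words and phrases:* arbitrary sampling, coupling, design adaptation, $k$-NN regression, pointwise consistency.

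## 1. INTRODUCTION

Suppose that real responses $Y_1,Y_2,\ldots$ are observed at random points $X_1,X_2,\ldots$ of a metric space $(\mathscr X,d)$. Given the design, they are uncorrelated, with variances at most $\sigma^2$ and means $m(X_i)$, where

$$|m(u)-m(v)|\le L\,d(u,v),\qquad u,v\in\mathscr X. \tag{1.1}$$

Nothing is assumed about the distribution of the design. The question is when $m(x)$ can be estimated consistently at a given point $x$.

Kulkarni and Posner (1995) bounded the time average risk of nearest neighbor estimates under arbitrary sampling. Guerre (2000) let the number of neighbors depend on the design and answered the pointwise question. His main result, Theorem 2 there and below, says that the resulting estimate is consistent whenever any estimate is, and that this happens exactly when a subsequence of the design converges to $x$ almost surely. For deterministic designs, earlier necessary conditions for consistent estimation are due to Wu (1981) in nonlinear regression and to Li (1984) in linear models with infinitely many parameters. For i.i.d. designs, Gaïffas (2005) later obtained minimax rates when the density vanishes or explodes, using a bandwidth of Guerre's type.

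The only proof of Guerre's theorem that we know of is the original one, and most of it concerns necessity. It compares the zero function with a smooth bump under Gaussian noise and turns a consistent estimate into a test. The errors of this test are bounded below through the total variation distance and the Hellinger affinity, and the affinity is then computed and shown to stay away from zero.

We keep Guerre's comparison of zero with a bump, but choose the noise so that the two infinite samples can be *equal*. A consistent estimate forces equality to have probability zero. Given the design, this probability is a product of positive factors which differ from one only for design points near $x$. So there must be infinitely many such points. Coupling two samples is a standard way to prove lower bounds, and scaled Bernoulli variables serve this purpose in the finite sample bounds for mean estimation of Devroye, Lerasle, Lugosi and Oliveira (2016, Theorem 3.1). Our contribution is to apply this device to the whole sequence of responses at once, where it replaces the testing argument.

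Section 2 defines the model and the estimate and derives the risk bound. Section 3 states the theorem, which is proved in Appendix A. Section 4 and Appendix B treat Gaussian and noiseless responses and are not needed for that proof. Section 5 compares the two proofs. None of the works cited is used as an ingredient.

## 2. A NONASYMPTOTIC BOUND FOR THE CONDITIONAL RISK

Fix $L>0$ and $\sigma>0$; the case $\sigma=0$ is settled in Section 4.2. Write $\mathbf X_n=(X_1,\ldots,X_n)$. The model $\mathscr C(L,\sigma)$ consists of the distributions $\mathbb P$ of $\{(X_i,Y_i)\}_{i\ge1}$, each with a regression function $m=m_{\mathbb P}$ satisfying (1.1), such that for all $n\ge2$ and all distinct $i,j\le n$,

$$\mathbb E[Y_i\mid\mathbf X_n]=m(X_i),\qquad \operatorname{Var}[Y_i\mid\mathbf X_n]\le\sigma^2,\qquad \operatorname{Cov}[Y_i,Y_j\mid\mathbf X_n]=0. \tag{2.1}$$

If the design avoids a neighborhood of $x$, one distribution may be compatible with several values of $m(x)$. As is implicit in Guerre's proof, each admissible pair $(\mathbb P,m)$ counts as a member of the model.

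**Definition 1** (Guerre, 2000). For $x\in\mathscr X$, $h\ge0$ and $1\le k\le n$, put

$$N_n(h)=\#\{i\le n: d(X_i,x)\le h\},\qquad H_k=\min\{h\ge0: N_n(h)\ge k\}.$$

Among the positive values $k$ taken by $N_n(\cdot)$, let $K_n$ be the smallest minimizer of $\max(LH_k,\sigma/\sqrt k)$. The estimate and its rate are given by

$$\hat m_n(x)=\frac1{K_n}\sum_{i=1}^nY_i\,\mathbb 1\{d(X_i,x)\le H_{K_n}\},\qquad \frac1{\hat R_n(x)}=\max\Big(LH_{K_n},\frac{\sigma}{\sqrt{K_n}}\Big).$$

If $k=N_n(h)\ge1$, then $H_k\le h$, and so $N_n(H_k)=k$. Hence $\hat m_n(x)$ averages exactly $K_n$ responses, even when there are ties. Also, by the minimizing property of $K_n$,

$$\frac1{\hat R_n(x)}\le\max\Big(Lh,\frac{\sigma}{\sqrt{N_n(h)}}\Big)\qquad\text{whenever }N_n(h)\ge1. \tag{2.2}$$

The next bound and its bias–variance proof are Guerre's. We include them for completeness.

**THEOREM 1.** *For every $\mathbb P\in\mathscr C(L,\sigma)$, $x\in\mathscr X$ and $n\ge2$,*

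$$\mathbb E\big[(\hat m_n(x)-m(x))^2\mid\mathbf X_n\big]\le\frac2{\hat R_n(x)^2}. \tag{2.3}$$

*Proof of Theorem 1.* Given $\mathbf X_n$, the estimate is the average of a fixed set of $K_n$ uncorrelated variables. Each has variance at most $\sigma^2$ and mean within $LH_{K_n}$ of $m(x)$. The squared bias plus the variance is therefore at most $L^2H_{K_n}^2+\sigma^2/K_n\le2/\hat R_n(x)^2$. ∎

The integrated forms in Guerre's Theorem 1 follow on multiplying (2.3) by $\hat R_n(x)^2$ and integrating in $x$ against any probability measure determined by $\mathbf X_n$.

## 3. EXISTENCE OF CONSISTENT ESTIMATES

**Definition 2.** An estimate is a sequence of measurable functions $T_n$ of the first $n$ observations. For $\mathscr P\subset\mathscr C(L,\sigma)$, it is *$\mathscr P$-consistent* at $x$ if $T_n\to m_{\mathbb P}(x)$ in probability under every $\mathbb P\in\mathscr P$.

**THEOREM 2** (Guerre, 2000). *Fix $x\in\mathscr X$ and any family $\mathscr P_X$ of distributions of the sequence $\{X_i\}_{i\ge1}$. Let $\mathscr P$ consist of all members of $\mathscr C(L,\sigma)$ whose design distribution lies in $\mathscr P_X$. The following statements are equivalent.*

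1. *Under every $\mathbb P\in\mathscr P$, almost surely some subsequence of $\{X_i\}_{i\ge1}$ converges to $x$.*
2. *Under every $\mathbb P\in\mathscr P$, $\hat R_n(x)\to\infty$ almost surely.*
3. *The estimate $\hat m_n(x)$ is $\mathscr P$-consistent at $x$.*
4. *Some estimate is $\mathscr P$-consistent at $x$.*

The proof is given in Appendix A.

## 4. GAUSSIAN AND NOISELESS RESPONSES

### 4.1. *Gaussian Errors*

The original proof gives one fact beyond the statement of Theorem 2: recurrence remains necessary if the errors are known to be Gaussian. Our argument gives this as well, with a different coupling.

**Proposition 1.** *Let $\mathscr P_g\subset\mathscr P$ be the submodel in which the errors $Y_i-m(X_i)$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design. If some estimate is $\mathscr P_g$-consistent at $x$, then Statement 1 holds.*

### 4.2. *The Case $\sigma=0$*

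Guerre's model formally allows $\sigma=0$, but his proof requires $\sigma>0$, and so does the theorem. Indeed, let $\sigma=0$, $X_1=x$, and $X_i=x'\ne x$ for $i\ge2$. Then $\hat m_n(x)=Y_1=m(x)$, although no subsequence of the design converges to $x$. With the conventions $1/0=\infty$ and $1/\infty=0$, the correct statement is as follows.

**Proposition 2.** *For $\sigma=0$, Theorem 2 holds with Statement 1 replaced by the condition that $\inf_i d(X_i,x)=0$ almost surely under every $\mathbb P\in\mathscr P$.*

Both propositions are proved in Appendix B.

## 5. CONCLUDING COMMENTS

The proof in Appendix A is a single cycle of implications. In the sufficiency part, inequality (2.2) replaces the monotonicity lemma and the subsequence bookkeeping of the original. In the necessity part, one product formula replaces the construction of a test, the total variation and Hellinger inequalities, and the computation and limit analysis of the Gaussian affinity. Design points equal to $x$ need no separate count, and there is no random distance from $x$ to the remaining points to control. The recurrence condition is read off directly, because a product of finitely many positive numbers cannot vanish.

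## APPENDIX A

*Proof of Theorem 2.*

*Statement 1 implies Statement 2.* If a subsequence of the design converges to $x$, then $N_n(h)\to\infty$ for every $h>0$. By (2.2), $\limsup_n1/\hat R_n(x)\le Lh$ for every $h>0$, so $\hat R_n(x)\to\infty$.

*Statement 2 implies Statement 3.* For $\epsilon>0$, the conditional Markov inequality, (2.3) and bounded convergence give

$$\mathbb P\big(|\hat m_n(x)-m(x)|>\epsilon\big)\le\mathbb E\min\Big(1,\frac2{\epsilon^2\hat R_n(x)^2}\Big)\longrightarrow0.$$

*Statement 3 implies Statement 4.* Take $T_n=\hat m_n(x)$.

*Statement 4 implies Statement 1.* Draw the design from any distribution in $\mathscr P_X$, and fix $0<h<\sigma/L$. Let $U_1,U_2,\ldots$ be i.i.d. uniform on $(0,\sigma)$ and independent of the design. Put

$$\phi(u)=L\max\big(h-d(u,x),\,0\big),\qquad Y_i=\sigma\,\mathbb 1\{U_i<\phi(X_i)\}.$$

The function $\phi$ satisfies (1.1), and $0\le\phi<\sigma$. Given $\mathbf X_n$, the variables $Y_1,\ldots,Y_n$ are independent, with means $\phi(X_i)$ and with $Y_i^2\le\sigma^2$. So the distribution of $\{(X_i,Y_i)\}$ belongs to $\mathscr P$, with regression function $\phi$. The distribution of $\{(X_i,0)\}$ also belongs to $\mathscr P$, with regression function $0$.

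Let $T_n$ and $T_n^0$ be the values of a $\mathscr P$-consistent estimate on these two samples. Then $T_n-T_n^0\to\phi(x)=Lh>0$ in probability. On the event $Z=\{Y_i=0\text{ for all }i\}$ the two samples coincide, so

$$\mathbb P(Z)\le\mathbb P(T_n=T_n^0)\longrightarrow0. \tag{A.1}$$

Thus $\mathbb P(Z)=0$, and almost surely

$$0=\mathbb P(Z\mid X_1,X_2,\ldots)=\prod_{i\ge1}\Big(1-\frac{\phi(X_i)}\sigma\Big). \tag{A.2}$$

Every factor is positive, and it equals $1$ unless $d(X_i,x)<h$. Hence, almost surely, $d(X_i,x)<h$ for infinitely many $i$. Applying this to a sequence of radii $h\downarrow0$ gives Statement 1. ∎

## APPENDIX B

*Proof of Proposition 1.* Take the design and $\phi$ as in Appendix A. We use the standard reflection coupling of two normal distributions; see Hsu and Sturm (2013) for its Brownian form. Let $g$ be the $\mathcal N(0,\sigma^2)$ density. Let the $Y_i^0$ have density $g$ and the $V_i$ be uniform on $(0,1)$, all independent of each other and of the design. With $t_i=\phi(X_i)$, set

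$$Y_i=\begin{cases}Y_i^0&\text{if }V_i\,g(Y_i^0)\le g(Y_i^0-t_i),\\ t_i-Y_i^0&\text{otherwise.}\end{cases}$$

Given the design, the $Y_i$ are independent. Since $g$ is even, $Y_i$ has conditional density

$$\min\big(g(y),g(y-t_i)\big)+\max\big(g(y-t_i)-g(y),\,0\big)=g(y-t_i).$$

So $\{(X_i,Y_i)\}$ and $\{(X_i,Y_i^0)\}$ have distributions in $\mathscr P_g$, with regression functions $\phi$ and $0$. As in (A.1), the event $Z=\{Y_i=Y_i^0\text{ for all }i\}$ has probability zero. Its probability given the design is $\prod_iq(t_i)$, where

$$q(t)=\int\min\big(g(y),g(y-t)\big)\,dy.$$

Since $q>0$ and $q(0)=1$, the argument following (A.2) applies unchanged. ∎

*Proof of Proposition 2.* When $\sigma=0$, Definition 1 gives $1/\hat R_n(x)=L\min_{i\le n}d(X_i,x)$, so the new condition implies Statement 2. The proofs of (2.3) and of $2\Rightarrow3\Rightarrow4$ are unchanged.

Now assume Statement 4. For any $h>0$, define $\phi$ as in Appendix A and compare the noiseless samples $\{(X_i,\phi(X_i))\}$ and $\{(X_i,0)\}$. They coincide on $Z=\{\inf_id(X_i,x)\ge h\}$, so $\mathbb P(Z)=0$ as in (A.1). Letting $h\downarrow0$ gives the new condition. ∎
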